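\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\T{\mathbb{T}}
\newcommand\G{\mathbb{G}}
\newcommand\calF{\mathcal{F}}
\newcommand\calG{\mathcal{G}}
\newcommand\calN{\mathcal{N}}
\newcommand\calO{\mathcal{O}}
\newcommand\veps{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\liml{\xrightarrow{\ \mathcal{L}\ }}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Limit theorems for BINAR processes: a short proof]
{A short proof of the limit theorems for bifurcating integer-valued autoregressive processes}
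\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Blandin's limit theorems for the weighted least squares estimators of a bifurcating integer-valued autoregressive process: the almost sure rates, the quadratic strong law and the central limit theorems. Besides textbook facts on martingales, the proof uses two scalar recursions, one for the empirical distribution of a generation and one for the square of a normalized martingale.
\end{abstract}

\maketitle

\section{Introduction}

A bifurcating integer-valued autoregressive (BINAR) process describes a count, such as a number of parasites, which is passed on through successive cell divisions. It joins the tree structure of the bifurcating autoregression of Cowan and Staudte \cite{CS} to the thinning mechanism of McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AA}. Each of the $X_n$ particles in cell $n$ leaves a random number of descendants in the daughter cells $2n$ and $2n+1$. The two daughters also receive immigrants, in possibly correlated numbers.

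Blandin \cite{Bl} proved that the weighted least squares (WLS) estimators of this model converge almost surely, with explicit rates, and satisfy a quadratic strong law and central limit theorems. The journal version is by Bercu and Blandin \cite{BB}; our references and comparisons are to the arXiv text \cite{Bl}. The aim of this paper is to prove its three main results, Theorems 5.4, 5.5 and 5.7, by a simpler method.

The proof in \cite{Bl} has two long parts. The first is a law of large numbers. The limit variable is built as a series of iterated thinnings, whose moments are estimated up to order eight and inserted into the second moment formula of Guyon \cite{Gu}. The second part follows Bercu, de Saporta and G\'egout-Petit \cite{BSG}. A vector martingale is normalized by a random matrix and controlled through a Riccati inequality and a lemma of Wei. For models with random coefficients, de Saporta, G\'egout-Petit and Marsalle \cite{SGM} combine the same two approaches. Bercu and Blandin \cite{BB2} keep the second one, and treat the empirical moments degree by degree with the Rademacher--Menchov theorem.

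We replace each part by a scalar recursion. On the one hand, an extra particle in a cell yields on average $(a+b)/2<1$ extra particles in a random daughter. Hence the error in the law of large numbers for Lipschitz functions contracts at each generation, see \eqref{rec1}. On the integers every bounded function is Lipschitz, so truncation handles the other functions. On the other hand, we normalize the martingales by the number $2^{n/2}$. The problem becomes one-dimensional, and the quadratic strong law follows by summing the identity \eqref{rec2}. The same argument covers the estimators of the means, the variances and the covariance.

Several ingredients are borrowed. The kernel of the random branch is Guyon's \cite{Gu}. Its contraction on Lipschitz functions was used generation by generation by Bitseki Penda, Escobar-Bach and Guillin \cite[Proposition 3.4]{BEG}, to prove concentration inequalities under Gaussian-type integrability. The sum of \eqref{rec2} is an analogue, with deterministic normalization, of the main decomposition in \cite{BSG}. For asymptotic normality we reveal the sister pairs one at a time, as in \cite{Bl}. No result of these papers is used in the proofs.

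Sections 2 and 3 introduce the process and the estimators. Section 4 identifies the martingales and lists the classical facts that we need. The results are stated in Section 5 and proved in Sections 6 to 11. An appendix, on which the proofs do not depend, explains how the hypotheses of \cite{Bl} have to be read.

\section{Bifurcating integer-valued autoregressive processes}

The ancestor $X_1$, the immigration $(\veps_n)_{n\geq2}$ and the offspring variables $Y_{n,i}$, $Z_{n,i}$ take values in $\N=\{0,1,\ldots\}$. For $n\geq1$, set
\begin{equation}\label{model}
X_{2n}=\sum_{i=1}^{X_n}Y_{n,i}+\veps_{2n},\qquad
X_{2n+1}=\sum_{i=1}^{X_n}Z_{n,i}+\veps_{2n+1}.
\end{equation}
The arrays $(Y_{n,i})$ and $(Z_{n,i})$ are each i.i.d. They have means $a,b$, positive variances $\sigma_a^2,\sigma_b^2$, centered fourth moments $\mu_a^4,\mu_b^4$ and finite eighth moments. The two arrays and the family $(X_1,\veps_2,\veps_3,\ldots)$ are mutually independent. We assume that
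$$\E[X_1^8]<\infty\qquad\text{and}\qquad 0<\max(a,b)<1,$$
and we put $\overline a=(a+b)/2$.

Generation $n$ is $\G_n=\{2^n,\ldots,2^{n+1}-1\}$, and $\T_n=\G_0\cup\cdots\cup\G_n$, so that $|\T_{n-1}|=2^n-1$. Let $\calF_n=\sigma(X_k,\,k\in\T_n)$. The following hypotheses are in force throughout, for all $n\geq0$ and $k\in\G_n$.

\begin{itemize}
\item[\bf(A.1)] The conditional laws of $\veps_{2k}$ and $\veps_{2k+1}$ given $\calF_n$ are the laws of $\veps_2$ and $\veps_3$, respectively. These have means $c,d$, positive variances $\sigma_c^2,\sigma_d^2$, centered fourth moments $\mu_c^4,\mu_d^4$ and finite eighth moments.
\item[\bf(A.2)] Given $\calF_n$, the pairs $(\veps_{2j},\veps_{2j+1})$, $j\in\G_n$, are independent.
\item[\bf(A.3)] For two constants $\rho$ and $\nu^2$ with $\rho^2<\sigma_c^2\sigma_d^2$, almost surely
\begin{align*}
\E[(\veps_{2k}-c)(\veps_{2k+1}-d)|\calF_n]&=\rho,\\
\E[(\veps_{2k}-c)^2(\veps_{2k+1}-d)^2|\calF_n]&=\nu^2.
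\end{align*}
\end{itemize}

These are the hypotheses of \cite{Bl}, in the form in which its proofs use them. There, the equality of the laws is written without conditioning, and the independence is written for two variables at a time. The appendix shows that the central limit theorem is false under either of these weaker readings. Note that the joint law of a sister pair may depend on $k$ and on the past.

For a law $\alpha$ on $\N$, write $\alpha f$ for the integral of $f$. Define the empirical distribution $\pi_n$ and the Markov kernel $P$ by
\begin{gather*}
\pi_nf=\frac1{2^n}\sum_{k\in\G_n}f(X_k),\\
Pf(x)=\frac12\E\Big[f\Big(\sum_{i=1}^xY_{1,i}+\veps_2\Big)\Big]
+\frac12\E\Big[f\Big(\sum_{i=1}^xZ_{1,i}+\veps_3\Big)\Big].
\end{gather*}
The offspring variables of generation $n$ are independent of the $\sigma$-field generated by $\calF_n$ and the immigration. Hence, given $\calF_n$, the pairs $(X_{2k},X_{2k+1})$, $k\in\G_n$, are independent, and
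\begin{equation}\label{onestep}
\tfrac12\E[f(X_{2k})+f(X_{2k+1})|\calF_n]=Pf(X_k).
\end{equation}
In particular, if $\alpha_0$ is the law of $X_1$, then $\alpha_0P^n$ is the law of the value at generation $n$ along a uniformly chosen branch.

We write $\|\cdot\|$ for the Euclidean norm of a vector or of the entries of a matrix, and $\|\cdot\|_p$ for the $L^p$ norm. The deterministic constant $C$ may change from line to line.

\section{Weighted least-squares estimation}

Put $V_{2k}=X_{2k}-aX_k-c$ and $V_{2k+1}=X_{2k+1}-bX_k-d$. Then $\chi_k=\theta^t\Phi_k+W_k$, where
$$\chi_k=\begin{pmatrix}X_{2k}\\X_{2k+1}\end{pmatrix},\quad
\theta=\begin{pmatrix}a&b\\c&d\end{pmatrix},\quad
\Phi_k=\begin{pmatrix}X_k\\1\end{pmatrix},\quad
W_k=\begin{pmatrix}V_{2k}\\V_{2k+1}\end{pmatrix}.$$
With the weights $c_k=1+X_k$, which go back to Wei and Winnicki \cite{WW}, the estimator of $\theta$ is
$$\wh\theta_n=S_{n-1}^{-1}\sum_{k\in\T_{n-1}}\frac{\Phi_k\chi_k^t}{c_k},
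\qquad S_n=\sum_{k\in\T_n}\frac{\Phi_k\Phi_k^t}{c_k}.$$
When a vector is required, $\theta$ stands for $\vect(\theta)=(a,c,b,d)^t$, and likewise for $\wh\theta_n$. Set $\wh\theta_0=0$. The residuals of generation $l$ are
$$\wh W_k=(\wh V_{2k},\wh V_{2k+1})^t=\chi_k-\wh\theta_l^{\,t}\Phi_k,\qquad k\in\G_l.$$
With $Q_n=\sum_{k\in\T_n}c_k^{-2}\Phi_k\Phi_k^t$, the estimators of $\eta=(\sigma_a^2,\sigma_c^2)^t$, $\zeta=(\sigma_b^2,\sigma_d^2)^t$ and $\rho$ are
\begin{gather*}
\wh\eta_n=Q_{n-1}^{-1}\sum_{k\in\T_{n-1}}\frac{\wh V_{2k}^2}{c_k^2}\Phi_k,\qquad
\wh\zeta_n=Q_{n-1}^{-1}\sum_{k\in\T_{n-1}}\frac{\wh V_{2k+1}^2}{c_k^2}\Phi_k,\\
\wh\rho_n=\frac1{|\T_{n-1}|}\sum_{k\in\T_{n-1}}\wh V_{2k}\wh V_{2k+1}.
\end{gather*}
The same expressions with $V$ in place of $\wh V$ are denoted by $\eta_n$, $\zeta_n$, $\rho_n$. If $S_n$ or $Q_n$ is singular, the identity $I_2$ is added to it. By \eqref{design} below, this almost surely happens for only finitely many $n$.

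We need the conditional moments of the noise. Let $k\in\G_n$. Given $\calF_n$, the sums $\sum_{i\leq X_k}(Y_{k,i}-a)$ and $\sum_{i\leq X_k}(Z_{k,i}-b)$ and the pair $(\veps_{2k}-c,\veps_{2k+1}-d)$ are centered and mutually independent. When $X_k=x$, the first sum has variance $\sigma_a^2x$ and fourth moment $\mu_a^4x+3\sigma_a^4x(x-1)$, and similarly for the second. Therefore $\E[W_k|\calF_n]=0$ and $\E[W_kW_k^t|\calF_n]=\Gamma(X_k)$, where
$$\Gamma(x)=\begin{pmatrix}\sigma_a^2x+\sigma_c^2&\rho\\ \rho&\sigma_b^2x+\sigma_d^2\end{pmatrix}.$$
Moreover, the conditional variances of $V_{2k}^2$, $V_{2k+1}^2$ and $V_{2k}V_{2k+1}$ are the values at $X_k$ of
\begin{align*}
q_{ac}(x)&=2\sigma_a^4x^2+(\mu_a^4-3\sigma_a^4+4\sigma_a^2\sigma_c^2)x+\mu_c^4-\sigma_c^4,\\
q_{bd}(x)&=2\sigma_b^4x^2+(\mu_b^4-3\sigma_b^4+4\sigma_b^2\sigma_d^2)x+\mu_d^4-\sigma_d^4,\\
q_\rho(x)&=\sigma_a^2\sigma_b^2x^2+(\sigma_a^2\sigma_d^2+\sigma_b^2\sigma_c^2)x+\nu^2-\rho^2.
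\end{align*}

\section{A martingale approach}

Let $(D_k)_{k\geq1}$ be random vectors, with $D_k$ a function of $(X_k,X_{2k},X_{2k+1})$. We call $(D_k)$ \emph{regular with covariance $K$} if it is bounded in $L^4$ and, for all $n\geq0$ and $k\in\G_n$,
$$\E[D_k|\calF_n]=0,\qquad \E[D_kD_k^t|\calF_n]=K(X_k),$$
where $K$ is a deterministic function with $\|K(x)\|\leq C(1+x)^3$. To such a sequence we attach
$$M_n=\sum_{k\in\T_{n-1}}D_k,\qquad U_n=2^{-n/2}M_n,\qquad M_0=U_0=0.$$

Write $H(x)=\left(\begin{smallmatrix}x^2&x\\x&1\end{smallmatrix}\right)$, and let $w:\N\to\R$ be any bounded function. We shall use four sequences, whose covariances were computed in Section 3:
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c}
D_k&K(x)\\ \hline
w(X_k)\vect(\Phi_kW_k^t)&w(x)^2\,\Gamma(x)\otimes H(x)\\
c_k^{-2}(V_{2k}^2-\eta^t\Phi_k)\Phi_k&(1+x)^{-4}q_{ac}(x)H(x)\\
c_k^{-2}(V_{2k+1}^2-\zeta^t\Phi_k)\Phi_k&(1+x)^{-4}q_{bd}(x)H(x)\\
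V_{2k}V_{2k+1}-\rho&q_\rho(x)
\end{array}
\end{equation}
In each row, $\|D_k\|\leq C(1+X_k^2+X_{2k}^2+X_{2k+1}^2)$. Since $(X_k)$ is bounded in $L^8$ by Lemma \ref{lemT} below, the four sequences are regular. If $w(x)=1/(1+x)$ and $S_{n-1}$, $Q_{n-1}$ are invertible, their sums $M_n$ are, in order,
\begin{equation}\label{errors}
\begin{gathered}
(I_2\otimes S_{n-1})(\wh\theta_n-\theta),\qquad Q_{n-1}(\eta_n-\eta),\\
Q_{n-1}(\zeta_n-\zeta),\qquad |\T_{n-1}|(\rho_n-\rho).
\end{gathered}
\end{equation}

We use three classical facts about real martingale differences $(\xi_k)$ with respect to a filtration $(\calG_k)$.

\begin{itemize}
\item[\bf(M.1)] For $p\geq2$, $\|\xi_1+\cdots+\xi_N\|_p\leq C_p\sqrt N\max_{k\leq N}\|\xi_k\|_p$. This is Burkholder's inequality \cite[Theorem 2.10]{HH} followed by Minkowski's.
\item[\bf(M.2)] If $(\xi_k)$ is bounded in $L^2$, then $\xi_1+\cdots+\xi_N=o(N)$ a.s. \cite[Theorem 2.18]{HH}.
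\item[\bf(M.3)] Let $(\xi_k)$ be bounded in $L^4$, and let $N$ tend to infinity along a deterministic sequence. If $N^{-1}\sum_{k\leq N}\E[\xi_k^2|\calG_{k-1}]$ tends a.s.\ to a constant $\sigma^2\geq0$, then $N^{-1/2}\sum_{k\leq N}\xi_k\liml\calN(0,\sigma^2)$. This follows from \cite[Corollary 3.1]{HH}, since the $L^4$ bound implies Lindeberg's condition.
\end{itemize}

\section{Main results}

We start with the limiting distribution and the law of large numbers.

\begin{Lem}\label{lemT}
We have $\sup_k\E[X_k^8]<\infty$. The kernel $P$ has a unique invariant law $\pi$ with finite mean, and $\alpha_0P^n$ converges weakly to $\pi$. A random variable $T$ with law $\pi$ is not a.s.\ constant, satisfies $\E[T^8]<\infty$, and
\begin{equation}\label{momT}
\begin{gathered}
\E[T]=\frac{c+d}{2-a-b},\\
\E[T^2]=\frac{(\sigma_a^2+\sigma_b^2+2ac+2bd)\E[T]+\sigma_c^2+\sigma_d^2+c^2+d^2}{2-a^2-b^2}.
\end{gathered}
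\end{equation}
\end{Lem}

\begin{Lem}\label{lemLLN}
If $f:\N\to\R$ satisfies $|f(x)|\leq C(1+x)^3$, then
$$\lim_{n\to\infty}\pi_nf=\lim_{n\to\infty}\frac1{|\T_n|}\sum_{k\in\T_n}f(X_k)=\E[f(T)]\qquad\text{a.s.}$$
\end{Lem}

The next proposition contains all that we need about the martingales.

\begin{Prop}\label{propM}
Let $(D_k)$ be regular with covariance $K$, and let $\overline K=\E[K(T)]$. Then
$$\|U_n\|^2=o(n)\quad\text{a.s.},\qquad
\frac1n\sum_{l=1}^nU_lU_l^t\to\overline K\quad\text{a.s.},\qquad
U_n\liml\calN(0,\overline K).$$
\end{Prop}

The three theorems carry the same numbers as in \cite{Bl}. They involve the matrices $\Lambda=I_2\otimes A$ and
$$A=\E\left[\frac{H(T)}{1+T}\right],\qquad
B=\E\left[\frac{H(T)}{(1+T)^2}\right],\qquad
L=\E\left[\frac{\Gamma(T)\otimes H(T)}{(1+T)^2}\right].$$

\begin{Theo}\label{thmtheta}
The matrices $A$, $B$ and $L$ are positive definite. Almost surely, $\wh\theta_n\to\theta$,
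\begin{equation}\label{rate}
\|\wh\theta_n-\theta\|^2=o\left(\frac n{|\T_{n-1}|}\right),
\end{equation}
and
\begin{equation}\label{QSL}
\lim_{n\to\infty}\frac1n\sum_{l=1}^n|\T_{l-1}|(\wh\theta_l-\theta)^t\Lambda(\wh\theta_l-\theta)=\tr(\Lambda^{-1/2}L\Lambda^{-1/2}).
\end{equation}
\end{Theo}

\begin{Theo}\label{thmvar}
Almost surely, $\wh\eta_n\to\eta$, $\wh\zeta_n\to\zeta$, $\wh\rho_n\to\rho$, and
\begin{equation}\label{plugin}
\|\wh\eta_n-\eta_n\|+\|\wh\zeta_n-\zeta_n\|+|\wh\rho_n-\rho_n|=\calO\left(\frac n{|\T_{n-1}|}\right).
\end{equation}
\end{Theo}

\begin{Rem}\label{remrate}
The proof also gives
$$\|\wh\eta_n-\eta\|^2+\|\wh\zeta_n-\zeta\|^2+(\wh\rho_n-\rho)^2=o\left(\frac n{|\T_{n-1}|}\right)\qquad\text{a.s.}$$
This bound and \eqref{rate} are stated in \cite{Bl} with $\calO$ in place of $o$.
\end{Rem}

\begin{Theo}\label{thmCLT}
Let
$$M_{ac}=\E\left[\frac{q_{ac}(T)H(T)}{(1+T)^4}\right],\quad
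M_{bd}=\E\left[\frac{q_{bd}(T)H(T)}{(1+T)^4}\right],\quad
\sigma_\rho^2=\E[q_\rho(T)].$$
Then
\begin{align*}
\sqrt{|\T_{n-1}|}\,(\wh\theta_n-\theta)&\liml\calN(0,\Lambda^{-1}L\Lambda^{-1}),\\
\sqrt{|\T_{n-1}|}\,(\wh\eta_n-\eta)&\liml\calN(0,B^{-1}M_{ac}B^{-1}),\\
\sqrt{|\T_{n-1}|}\,(\wh\zeta_n-\zeta)&\liml\calN(0,B^{-1}M_{bd}B^{-1}),\\
\sqrt{|\T_{n-1}|}\,(\wh\rho_n-\rho)&\liml\calN(0,\sigma_\rho^2).
\end{align*}
\end{Theo}

\begin{Rem}
Formula \eqref{momT} makes $\sigma_\rho^2$ explicit. It also corrects the expression for $\E[T^2]$ printed in \cite[Theorem 5.7]{Bl}. With $\overline c=(c+d)/2$ and $\overline{a^2}=(a^2+b^2)/2$, the last term of that expression should be
$$\frac{(ac+bd)\,\overline c}{(1-\overline a)(1-\overline{a^2})}.$$
The two expressions agree when $a=b$. The computation in \cite{Bl} treats the terms of the series defining $T$ as uncorrelated, although they depend on the same random branch.
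\end{Rem}

\section{Proof of Lemma \ref{lemT}}

Fix $\gamma$ with $\max(a,b)<\gamma<1$. By (M.1), for all $x\in\N$,
$$\Big\|\sum_{i=1}^xY_{k,i}\Big\|_8\leq ax+C\sqrt x\leq\gamma x+C.$$
As $(Y_{k,i})_{i\geq1}$ is independent of $X_k$, conditioning on $X_k$ in the sum in \eqref{model} gives $\|X_{2k}\|_8\leq\gamma\|X_k\|_8+C$. The same holds for $X_{2k+1}$. By induction, $\|X_k\|_8\leq\max(\|X_1\|_8,C/(1-\gamma))$ for all $k$.

Let $\Lip(f)=\sup_{x\in\N}|f(x+1)-f(x)|$. In the definition of $Pf(x)$, passing from $x$ to $x+1$ adds one nonnegative term to each sum, with respective means $a$ and $b$. Hence
\begin{equation}\label{contract}
\Lip(Pf)\leq\overline a\,\Lip(f).
\end{equation}
Equip the laws on $\N$ with finite mean with the Wasserstein distance
$$\sup_{\Lip(f)\leq1}|\alpha f-\beta f|=\sum_{x\in\N}\big|\alpha((x,\infty))-\beta((x,\infty))\big|.$$
The equality comes from summation by parts. This space is complete, because the tail sequences form a closed subset of $\ell^1$. The map $\alpha\mapsto\alpha P$ sends the space into itself and is a contraction by \eqref{contract}. Banach's theorem gives a unique fixed point $\pi$, and $\alpha_0P^n\to\pi$. The eighth moments of $\alpha_0P^n$ are at most $\sup_k\E[X_k^8]$, so $\E[T^8]<\infty$ by Fatou's lemma.

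Since $\sigma_c^2>0$, no law $P(x,\cdot)$ is a point mass, and so no point mass is invariant. Finally, invariance applied to $x$ and $x^2$ reads
\begin{align*}
2\E[T]&=(a+b)\E[T]+c+d,\\
2\E[T^2]&=\E\big[(aT+c)^2+(bT+d)^2+\tr\Gamma(T)\big],
\end{align*}
which gives \eqref{momT}. \qed

\section{Proof of Lemma \ref{lemLLN}}

Set
$$u_n=\sup_{\Lip(f)\leq1}\E|\pi_nf-\pi f|.$$
In this supremum we may take $f(0)=0$. Then $|f(x)|\leq x$, so $u_0$ is finite. Since $\pi$ is invariant,
$$\pi_{n+1}f-\pi f=\big(\pi_n(Pf)-\pi(Pf)\big)+\big(\pi_{n+1}f-\pi_n(Pf)\big).$$
By \eqref{contract}, the first term has $L^1$ norm at most $\overline a\,u_n$. The second is the average of the $2^n$ variables
$$\tfrac12\big(f(X_{2k})+f(X_{2k+1})\big)-Pf(X_k),\qquad k\in\G_n.$$
Given $\calF_n$, these are independent, and centered by \eqref{onestep}. They are therefore orthogonal, and their second moments are at most $\sup_j\E[X_j^2]$. Thus
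\begin{equation}\label{rec1}
u_{n+1}\leq\overline a\,u_n+C2^{-n/2},
\end{equation}
and $u_n\leq Cr^n$ for some $r<1$.

Now let $|f(x)|\leq C(1+x)^3$, and put $f_n=f\mathbf 1_{[0,n]}$ for $n\geq1$. Then $\Lip(f_n)\leq Cn^3$ and $|f(x)-f_n(x)|\leq Cn^{-5}x^8$. The eighth moment bounds of Lemma \ref{lemT} give
$$\E|\pi_nf-\pi f|\leq Cn^3r^n+Cn^{-5}.$$
The right-hand side is summable, so $\pi_nf\to\pi f$ a.s. The average over $\T_n$ is the weighted mean $|\T_n|^{-1}\sum_{l=0}^n2^l\pi_lf$, which has the same limit. \qed

\section{Proof of Proposition \ref{propM}}

For a fixed vector $v$, the sequence $(v^tD_k)$ is regular with covariance $v^tKv$. By polarization and the Cram\'er--Wold device, we may therefore assume that $D_k$ is real.

Let $\calG_k=\sigma(X_1,\ldots,X_{2k+1})$. For $k\in\G_n$, the $\sigma$-field $\calG_{k-1}$ is generated by $\calF_n$ and the pairs $(X_{2j},X_{2j+1})$ with $j\in\G_n$, $j<k$. By conditional independence of the pairs,
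$$\E[D_k|\calG_{k-1}]=0,\qquad\E[D_k^2|\calG_{k-1}]=K(X_k).$$
Hence (M.3) with $N=2^n-1$, together with Lemma \ref{lemLLN}, gives the convergence in law.

By (M.1), the sequence $(U_n)$ is bounded in $L^4$. Thus $\sum_nU_n^4/n^2$ has finite expectation, and $U_n^2=o(n)$ a.s.

Finally, $\E[M_{n+1}^2|\calF_n]=M_n^2+2^n\pi_nK$. Dividing by $2^n$, we obtain
\begin{equation}\label{rec2}
2U_{n+1}^2=U_n^2+\pi_nK+\xi_{n+1},
\end{equation}
where the variables $\xi_{n+1}=2(U_{n+1}^2-\E[U_{n+1}^2|\calF_n])$ are martingale differences bounded in $L^2$. Summing \eqref{rec2} yields
$$\frac1n\sum_{l=1}^nU_l^2=\frac1n\sum_{l=0}^{n-1}\pi_lK+\frac1n\sum_{l=1}^n\xi_l-\frac{U_n^2}n.$$
Almost surely, the first term on the right tends to $\overline K$ by Lemma \ref{lemLLN}, the second tends to $0$ by (M.2), and the third tends to $0$ as shown above. \qed

\section{Proof of Theorem \ref{thmtheta}}

For $v\neq0$ in $\R^2$, the variable $v^tH(T)v=(v_1T+v_2)^2$ is not a.s.\ zero, since $T$ is not constant. So $A$ and $B$ are positive definite. So is $L$, because $L\geq\Gamma(0)\otimes B$ and $\rho^2<\sigma_c^2\sigma_d^2$. By Lemma \ref{lemLLN},
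\begin{equation}\label{design}
\frac{S_n}{|\T_n|}\to A,\qquad\frac{Q_n}{|\T_n|}\to B\qquad\text{a.s.}
\end{equation}
Take the first row of \eqref{table} with $w(x)=1/(1+x)$, for which $\overline K=L$. By \eqref{errors} and \eqref{design},
\begin{equation}\label{lintheta}
\sqrt{|\T_{n-1}|}\,(\wh\theta_n-\theta)=(\Lambda^{-1}+o(1))\,U_n\qquad\text{a.s.}
\end{equation}
The first assertion of Proposition \ref{propM} now gives \eqref{rate}. Moreover, the $l$-th term of the sum in \eqref{QSL} equals $U_l^t\Lambda^{-1}U_l+o(1)\|U_l\|^2$. By the second assertion, almost surely,
$$\frac1n\sum_{l=1}^nU_l^t\Lambda^{-1}U_l\to\tr(\Lambda^{-1}L),\qquad\sum_{l=1}^n\|U_l\|^2=\calO(n).$$
The error terms therefore add up to $o(n)$, and \eqref{QSL} follows. \qed

\section{Proof of Theorem \ref{thmvar}}

We claim that, for every bounded $w:\N\to\R$,
\begin{equation}\label{resid}
\sum_{k\in\T_{n-1}}w(X_k)\big(\wh W_k\wh W_k^t-W_kW_k^t\big)=\calO(n)\qquad\text{a.s.}
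\end{equation}
Let $M_n$ and $U_n$ be attached to the first row of \eqref{table} with this $w$, and let $\delta_l$ be the $2\times2$ matrix $\wh\theta_l-\theta$. For $k\in\G_l$ we have $\wh W_k=W_k-\delta_l^t\Phi_k$, so that
$$\wh W_k\wh W_k^t-W_kW_k^t=\delta_l^t\Phi_k\Phi_k^t\delta_l-\delta_l^t\Phi_kW_k^t-W_k\Phi_k^t\delta_l.$$
The contribution of $\G_l$ to \eqref{resid} thus has norm at most
$$C\|\delta_l\|^2\sum_{k\in\G_l}(1+X_k^2)+2\|\delta_l\|\,\|M_{l+1}-M_l\|.$$
The first term is a.s.\ $\calO(2^l\|\delta_l\|^2)$ by Lemma \ref{lemLLN}. The second is at most $2^l\|\delta_l\|^2+\|\sqrt2\,U_{l+1}-U_l\|^2$. Now $\sum_{l<n}2^l\|\delta_l\|^2=\calO(n)$ a.s.\ by \eqref{QSL}, and $\sum_{l\leq n}\|U_l\|^2=\calO(n)$ a.s.\ by Proposition \ref{propM}. This proves \eqref{resid}.

Take the diagonal entries of \eqref{resid} with $w(x)=x/(1+x)^2$ and $w(x)=1/(1+x)^2$, and an off-diagonal entry with $w=1$. We find that
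$$Q_{n-1}(\wh\eta_n-\eta_n),\qquad Q_{n-1}(\wh\zeta_n-\zeta_n),\qquad|\T_{n-1}|(\wh\rho_n-\rho_n)$$
are all $\calO(n)$ a.s. In view of \eqref{design}, this is \eqref{plugin}.

Let $U_n^\eta$, $U_n^\zeta$, $U_n^\rho$ be the normalized sums of the last three rows of \eqref{table}. By \eqref{errors}, \eqref{design} and \eqref{plugin}, almost surely,
\begin{equation}\label{linvar}
\begin{aligned}
\sqrt{|\T_{n-1}|}\,(\wh\eta_n-\eta)&=(B^{-1}+o(1))\,U_n^\eta+o(1),\\
\sqrt{|\T_{n-1}|}\,(\wh\zeta_n-\zeta)&=(B^{-1}+o(1))\,U_n^\zeta+o(1),\\
\sqrt{|\T_{n-1}|}\,(\wh\rho_n-\rho)&=(1+o(1))\,U_n^\rho+o(1).
\end{aligned}
\end{equation}
The right-hand sides are $o(\sqrt n)$ a.s.\ by Proposition \ref{propM}. This proves Remark \ref{remrate}, and with it the convergence of the three estimators. \qed

\section{Proof of Theorem \ref{thmCLT}}

By Proposition \ref{propM}, the sequences $U_n$, $U_n^\eta$, $U_n^\zeta$, $U_n^\rho$ in \eqref{lintheta} and \eqref{linvar} converge in law to centered Gaussian variables. By \eqref{table}, the limiting covariances are $L$, $M_{ac}$, $M_{bd}$ and $\sigma_\rho^2$. Slutsky's lemma gives the four statements. \qed

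\appendix
\section{On the hypotheses}

The two examples below satisfy the hypotheses of \cite{Bl} if these are read literally, and the central limit theorem for $\wh\theta_n$ fails in both. In each of them, $a=b$ and the offspring variables take values in $\{0,2\}$.

\smallskip
\noindent\emph{The laws in {\rm(A.1)} must be conditional laws.}
Let $X_1$ be uniform on $\{0,1\}$. Given $X_1$, let the $\veps_k$ be i.i.d., with the binomial law $\mathcal B(7,1/2)$ conditioned to have the parity of $X_1$. The unconditional law of $\veps_k$ does not depend on $k$. The two conditional laws have the same first six moments, because $\sum_j(-1)^j\binom7jj^p=0$ for $p\leq6$.

Theorem \ref{thmCLT} applies conditionally on $X_1$. As $a\to0$, the conditional law and mean of $T$ tend to those of $\veps_2$, and $\sigma_a^2\to0$. The asymptotic variance of the estimator of $a$ therefore tends to
$$\sigma_c^2\,\frac{h_2-h_1^2}{((1+c)h_1-1)^2},\qquad h_j=\E[(1+\veps_2)^{-j}|X_1],\quad c=\frac72.$$
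The pair $(h_1,h_2)$ is $(1/4,\,8/105)$ if $X_1=0$ and $(127/512,\,871/12288)$ if $X_1=1$. The fraction equals $92/105$ and $4204/6069$, respectively. For small $a$, the unconditional limit is thus a mixture of two different centered Gaussian laws, which is not Gaussian.

\smallskip
\noindent\emph{Pairwise independence cannot replace {\rm(A.2)}.}
Let $X_1=0$, and identify $\G_n$ with $(\mathbb Z/2\mathbb Z)^n$. Let $g_n,g_n'$, $n\geq1$, be independent uniform affine maps from $\G_n$ to $\mathbb Z/2\mathbb Z=\{0,1\}$. For $k\in\G_n$, put $\veps_k=g_n(k)+g_n'(k)$, the sum being taken in $\N$. The $\veps_k$ of one generation have law $\mathcal B(2,1/2)$, are pairwise independent, and are jointly independent of the past. Lemmas \ref{lemT} and \ref{lemLLN} remain true, since their proofs use (A.2) only for orthogonality.

The coordinates of $(I_2\otimes S_{n-1})(\wh\theta_n-\theta)$ add up to $\sum_{k\in\T_{n-1}}(V_{2k}+V_{2k+1})$. If Theorem \ref{thmCLT} held, this sum divided by $2^{n/2}$ would converge to a Gaussian law with variance $2\sigma_a^2\E[T]+1$. However, a nonconstant affine map takes both values equally often, and $g_n$ is constant with probability $2^{-n}$. By the Borel--Cantelli lemma, $\sum_{k\in\G_n}(\veps_k-1)=0$ for all large $n$, a.s. The immigration thus contributes a bounded amount to the sum. The remaining part, divided by $2^{n/2}$, has second moment tending to $2\sigma_a^2\E[T]$. This contradicts Fatou's lemma.

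\end{document}
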